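# A short martingale proof of the consistency of Mestre's eigenvalue and subspace estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**—Mestre's estimators of the eigenvalues and eigenspaces of a covariance matrix are strongly consistent when the dimension and the sample size grow in proportion, the population eigenvalue distribution is fixed, and the target eigenvalue satisfies a splitting condition. The known proof rests on deterministic equivalents for the resolvent and on the Bai–Silverstein theorems on the location of the sample eigenvalues. This paper gives a short proof that uses no earlier theorem of random matrix theory. All of these inputs are replaced by one explicit matrix martingale, whose mean square is controlled by the equation $q'=q^2$. The whitened observations are assumed to have independent entries with bounded moments of some order greater than eight, which covers the sixteen moments of the original statement.

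## I. INTRODUCTION

Power estimation and subspace methods in array processing require the eigenvalues and eigenspaces of an $M\times M$ covariance matrix $R$. The data supply only the sample covariance matrix $\hat R$ of $N$ observations, whose spectrum is a distorted version of that of $R$ when $M$ is comparable to $N$. Mestre [1] identified the distortion and gave estimators that remove it. The proofs appeared in [2], [3].

Those proofs write the estimators as contour integrals (see also [8], [9]). Passing to the limit requires four inputs:

- the limits of the trace and of the bilinear forms of the resolvent of $\hat R$ [4], [3];
- a description of the support of the limiting eigenvalue distribution [5];
- the absence of sample eigenvalues in the gaps of that support [6];
- the exact number of sample eigenvalues on each side of a gap [7].

Most of the difficulty lies in the last two, whose original proofs occupy about fifty pages. Local laws [10], [11] give much finer information, also through long arguments.

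The objective of this paper is to prove both theorems of [1] without these inputs. The proof follows the recursion

$$Z_{n+1}=Z_n-Z_n\left(u_nu_n^H-\tfrac1N I\right)Z_n,\qquad Z_0=R(R-w)^{-1},$$

where $w$ is real and the $u_n$ are the whitened observations divided by $\sqrt N$. This is a martingale, so the trace and bilinear forms of $Z_N$ are close to those of $Z_0$. Each step can be inverted by the Sherman–Morrison formula, which shows that $Z_N$ is essentially a resolvent of $\hat R$. No step changes the number of negative eigenvalues, which locates the sample eigenvalues exactly. Finally, $q=\frac1N\operatorname{tr}Z_n^2$ obeys $q'\le q^2$ in the time $n/N$, up to small errors. It therefore stays bounded until time one if $q(0)<1$, and this is the splitting condition.

Several ideas are borrowed. The contour integrals are Mestre's. Following a resolvent at a real point through rank-one updates is the barrier method of Batson, Spielman and Srivastava [12], applied to the extreme eigenvalues of sample covariance matrices in [13], [14]. That resolvents are approximate martingales along characteristics is the basis of [15]. To my knowledge, the exact recursion above and its use in the interior gaps of the spectrum are new. Beyond linear algebra and elementary probability and complex analysis, the proof needs only Burkholder's inequality and Vitali's theorem.

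## II. ASSUMPTIONS AND TRADITIONAL ESTIMATORS

Let $0<\gamma_1<\dots<\gamma_{\bar M}$ be the distinct eigenvalues of $R$, with multiplicities $K_r$ and orthogonal eigenprojections $E_rE_r^H$. Let $\hat\lambda_1\le\dots\le\hat\lambda_M$ and $\hat e_1,\dots,\hat e_M$ be the eigenvalues and orthonormal eigenvectors of $\hat R$. All limits are taken as $N\to\infty$, with $M=M(N)$ and $M/N\to c\in(0,\infty)$.

**(As1)** $\hat R=R^{1/2}UU^HR^{1/2}$, where $R^{1/2}$ is a Hermitian square root of $R$ and $U$ is $M\times N$. The entries of $\sqrt N\,U$ are independent, with mean zero and variance one. For some $p>2$, their absolute moments of order $4p$ are uniformly bounded.

**(As2)** The numbers $\bar M$, $\gamma_r$ and $K_r/M$ do not depend on $N$.

**(As3)** The deterministic vectors $s_1,s_2\in\mathbb C^M$ have uniformly bounded norms.

The model of [1] satisfies (As1) with $p=4$. Its further requirements on the distribution of the entries will not be needed.

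Fix $m$. The quantities to be estimated are $\gamma_m$ and $\eta_m=s_1^HE_mE_m^Hs_2$. With $\mathcal K_m=\{k:\sum_{r<m}K_r<k\le\sum_{r\le m}K_r\}$, the traditional estimators are

$$\hat\gamma_m^{\rm trad}=\frac1{K_m}\sum_{k\in\mathcal K_m}\hat\lambda_k,\qquad \hat\eta_m^{\rm trad}=\sum_{k\in\mathcal K_m}s_1^H\hat e_k\hat e_k^Hs_2 .$$

## III. ASYMPTOTIC LOCATION OF THE SPECTRUM OF $\hat R$

For $w\in\mathbb C\setminus\{\gamma_1,\dots,\gamma_{\bar M}\}$, define

$$\alpha(w)=1-\frac cM\sum_r\frac{K_r\gamma_r}{\gamma_r-w},\qquad \kappa(w)=\frac cM\sum_r\frac{K_r\gamma_r^2}{|\gamma_r-w|^2},\qquad \Phi(w)=w\,\alpha(w).$$

These functions do not depend on $N$. Up to a change of variable, $\Phi$ is the map studied in [5]. Direct computation gives

$$\operatorname{Im}\Phi(w)=(1-\kappa(w))\operatorname{Im}w,\qquad\text{and}\qquad \Phi'(w)=1-\kappa(w)\ \text{ for real }w. \tag{1}$$

On each interval $(\gamma_j,\gamma_{j+1})$, the function $\kappa$ is strictly convex and tends to infinity at both ends. Its minimizers $\bar f_1<\dots<\bar f_{\bar M-1}$ on these intervals are the real roots of $\sum_rK_r\gamma_r^2/(\gamma_r-f)^3=0$. The splitting condition $1/c>\xi(m)$ of [1] reads as follows.

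**(As4)** $\kappa(\bar f_j)<1$ for each $j\in\{m-1,m\}$ with $1\le j<\bar M$.

Let $\mathcal W$ be the open set of real $w\notin\{\gamma_r\}$ such that $\kappa(w)<1$ and $\alpha(w)>0$. It contains every real $w$ of large modulus. It also contains the points $\bar f_j$ of (As4). Indeed, for $w>0$ each $x=\gamma_r/(\gamma_r-w)$ satisfies $x\le x^2$, so that $\alpha(w)\ge1-\kappa(w)$. Thus (As4) provides two points

$$a,b\in\mathcal W,\quad a<b,\quad\text{such that $\gamma_m$ is the only eigenvalue of $R$ in }[a,b]. \tag{2}$$

The next proposition contains everything we need about $\hat R$. Its conclusions are of the kind established in [3], [4], [6], [7], and it is proved from scratch in Section V.

**Proposition 1:** Assume (As1) and (As2). Let $w\in\mathcal W$ and $\ell(w)=\sum_{\gamma_r<w}K_r$.

(a) There is $\delta>0$ such that, almost surely for all large $N$, $\hat\lambda_k\le\Phi(w)-\delta$ for $k\le\ell(w)$ and $\hat\lambda_k\ge\Phi(w)+\delta$ for $k>\ell(w)$.

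(b) For every sequence of deterministic matrices $B$ of bounded trace norm, almost surely,

$$\operatorname{tr}B\left[\alpha(w)(\hat R-\Phi(w))^{-1}-(R-w)^{-1}\right]\to0. \tag{3}$$

## IV. MAIN RESULTS

Both theorems are due to Mestre. Some displays are corrupted in the available copy of [1]. For example, the factor $N/K_m$ below is missing there, and the equation for $\bar f_j$ has exponent two. We use the standard forms of the formulas [2], [3]; see also [8, Sec. II].

### A. Limits of the traditional estimators

Let $\mu_1<\dots<\mu_{\bar M}$ be the zeros of $\alpha$. They satisfy $\mu_1<\gamma_1<\mu_2<\dots<\mu_{\bar M}<\gamma_{\bar M}$.

**Theorem 1:** Under (As1)–(As4), almost surely,

$$\hat\gamma_m^{\rm trad}\to\gamma_m\Big(1-\frac cM\sum_{r\ne m}\frac{K_r\gamma_r}{\gamma_r-\gamma_m}\Big),\qquad \hat\eta_m^{\rm trad}-\sum_{k=1}^{\bar M}\omega_m(k)\,s_1^HE_kE_k^Hs_2\to0,$$

where

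$$\omega_m(k)=\frac{\gamma_m}{\gamma_k-\gamma_m}-\frac{\mu_m}{\gamma_k-\mu_m}\quad(k\ne m),\qquad \omega_m(m)=1-\frac1{K_m}\sum_{r\ne m}K_r\,\omega_m(r).$$

### B. Consistency of Mestre's estimators

Define $\hat\mu_1\le\dots\le\hat\mu_M$ by

$$\hat\alpha(z):=1-\frac1N\sum_{k=1}^M\frac{\hat\lambda_k}{\hat\lambda_k-z}=\prod_{k=1}^M\frac{z-\hat\mu_k}{z-\hat\lambda_k}. \tag{4}$$

This also fixes their multiplicities when $M>N$. They are the eigenvalues of $\operatorname{diag}(\hat\lambda_k)-\frac1Nvv^T$ with $v_k=\hat\lambda_k^{1/2}$, as in [9]. Hence they are real, and $\hat\mu_1\le\hat\lambda_1\le\hat\mu_2\le\dots\le\hat\mu_M\le\hat\lambda_M$. Put

$$\theta_m(k)=\begin{cases}\displaystyle 1+\sum_{r\notin\mathcal K_m}\Big(\frac{\hat\lambda_r}{\hat\lambda_k-\hat\lambda_r}-\frac{\hat\mu_r}{\hat\lambda_k-\hat\mu_r}\Big),&k\in\mathcal K_m,\\[3mm] \displaystyle-\sum_{r\in\mathcal K_m}\Big(\frac{\hat\lambda_r}{\hat\lambda_k-\hat\lambda_r}-\frac{\hat\mu_r}{\hat\lambda_k-\hat\mu_r}\Big),&k\notin\mathcal K_m.\end{cases}$$

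**Theorem 2:** Under (As1)–(As4), almost surely, the weights $\theta_m(k)$ are well defined for all large $N$, and the estimators

$$\hat\gamma_m=\frac N{K_m}\sum_{k\in\mathcal K_m}(\hat\lambda_k-\hat\mu_k),\qquad \hat\eta_m=\sum_{k=1}^M\theta_m(k)\,s_1^H\hat e_k\hat e_k^Hs_2$$

satisfy $\hat\gamma_m\to\gamma_m$ and $\hat\eta_m-\eta_m\to0$.

## V. PROOFS

We write $|V|$ for the Euclidean or Frobenius norm, $\|V\|$ for the spectral norm, and $\|V\|_k=(\mathbb E|V|^k)^{1/k}$. Constants $C$ do not depend on $N$ or on the step $n$. The columns of $U$ are $u_0,\dots,u_{N-1}$, and $\mathbb E_n$ is expectation conditional on $u_0,\dots,u_{n-1}$. Set $D_n=u_nu_n^H-I/N$, so that $\mathbb E_nD_n=0$.

Since $p>2$, the Markov inequality and the Borel–Cantelli lemma show that $\|\xi\|_p=O(N^{-1/2})$ implies $\xi\to0$ almost surely. We use this without further comment.

### A. Two moment bounds

Burkholder's inequality [16], combined with Minkowski's, states that scalar martingale differences $\xi_j$ satisfy, for $k\ge2$,

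$$\Big\|\max_n\Big|\sum_{j<n}\xi_j\Big|\Big\|_k^2\le C_k\sum_j\|\xi_j\|_k^2. \tag{5}$$

The first lemma is standard (compare [6, Lemma 2.7]).

**Lemma 1:** For deterministic matrices $B,P_1,P_2$ of compatible sizes,

$$\|\operatorname{tr}BD_n\|_{2p}\le C|B|/N,\qquad \|P_1D_nP_2\|_{2p}\le C|P_1||P_2|/N .$$

*Proof:* With $x=\sqrt Nu_n$,

$$N\operatorname{tr}BD_n=\sum_iB_{ii}(|x_i|^2-1)+\sum_i\bar x_i\sum_{j<i}B_{ij}x_j+\sum_jx_j\sum_{i<j}\bar x_iB_{ij}.$$

Applying (5) to the outer sums and then to the inner sums gives the first bound. Apply that bound to each entry of $P_1D_nP_2$, and add the squares using the triangle inequality in $L^p$, to obtain the second. ∎

We apply Lemma 1 conditionally, to matrices determined by $u_0,\dots,u_{n-1}$.

**Lemma 2:** Let $k\ge2$, and let each $V_n$ be a vector or matrix determined by $u_0,\dots,u_{n-1}$. Suppose that the increments $\xi_n=V_{n+1}-V_n$ satisfy

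$$|\mathbb E_n\xi_n|\le C|V_n|/N,\qquad (\mathbb E_n|\xi_n|^k)^{1/k}\le C|V_n|/\sqrt N .$$

Then $\|V_n\|_k\le C'|V_0|$ for all $n\le N$.

*Proof:* Taylor's formula gives

$$|V+\xi|^k\le|V|^k+k|V|^{k-2}\operatorname{Re}\langle V,\xi\rangle+C_k\left(|V|^{k-2}|\xi|^2+|\xi|^k\right).$$

Hence $\mathbb E_n|V_{n+1}|^k\le(1+C/N)|V_n|^k$. Iterate. ∎

### B. The martingale

**Lemma 3:** Let $A$ be a sequence of deterministic invertible Hermitian $M\times M$ matrices of bounded spectral norm, such that

$$\tfrac1N\operatorname{tr}A^2\to\kappa_0<1,\qquad 1-\tfrac1N\operatorname{tr}A\to\alpha_0>0 .$$

There are random Hermitian matrices $Z_N$ for which each of the following holds almost surely.

(i) $\operatorname{tr}B(Z_N-A)\to0$, for any given deterministic sequence $B$ of bounded trace norm.

(ii) For large $N$, $Z_N$ is invertible and has as many negative eigenvalues as $A$.

(iii) $\left\|Z_N^{-1}-\left(A^{-1}-I+\alpha_0^{-1}UU^H\right)\right\|\to0$.

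*Proof:* Let $\kappa_1=(1+\kappa_0)/2$ and $q_*=\kappa_1/(1-\kappa_1)$. Starting from $Z_0=A$, define

$$q_n=\tfrac1N\operatorname{tr}Z_n^2,\qquad Y_n=Z_n\mathbf 1_{\{q_n\le q_*\}},\qquad \Delta_n=-Y_nD_nY_n,\qquad Z_{n+1}=Z_n+\Delta_n .$$

This is the recursion of the introduction, stopped if $q_n$ exceeds $q_*$. It is a martingale, and $|Y_n|^2\le q_*N$ always.

*Step 1: Moment bounds and proof of (i).* For every vector $s$, Lemma 1 gives

$$(\mathbb E_n|\Delta_ns|^{2p})^{1/2p}\le C|Y_n||Y_ns|/N\le C|Y_ns|/\sqrt N. \tag{6}$$

Lemma 2 with $V_n=Z_ns$ and $k=2p$ yields $\|Z_ns\|_{2p}\le C|s|$. For unit vectors $s,t$, Lemma 1 and the Cauchy–Schwarz inequality now give

$$\|t^H\Delta_ns\|_p\le C\|Z_nt\|_{2p}\|Z_ns\|_{2p}/N\le C/N.$$

By (5), the $L^p$ norm of $\max_n|t^H(Z_n-A)s|$ is at most $CN^{-1/2}$. Expanding $B$ in its singular value decomposition, we get

$$\max_{n\le N}|\operatorname{tr}B(Z_n-A)|\to0\quad\text{almost surely}, \tag{7}$$

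which contains (i).

Next take $V_n=Z_n^2$, whose increment is $\xi_n=Y_n\Delta_n+\Delta_nY_n+\Delta_n^2$. By (6),

$$0\preceq\mathbb E_n\xi_n=\mathbb E_n\Delta_n^2\preceq CY_n^2/N,$$

so $|\mathbb E_n\xi_n|\le C|Y_n^2|/N$. Also $|\xi_n|\le2|Y_n^2D_nY_n|+|Y_nD_nY_n|^2$. Using Lemma 1, and then $|Y_n|^2\le q_*N$ and $|Y_n|^2\le\sqrt M|Y_n^2|$, we find

$$(\mathbb E_n|\xi_n|^p)^{1/p}\le C\frac{|Y_n^2||Y_n|}N+C\frac{|Y_n|^4}{N^2}\le C\frac{|Y_n^2|}{\sqrt N}.$$

Lemma 2 with $k=p$ therefore gives

$$\|Y_n^2\|_p\le\|Z_n^2\|_p\le C\sqrt N. \tag{8}$$

*Step 2: The recursion is never stopped.* We have

$$q_{n+1}=q_n-\tfrac2N\operatorname{tr}(Y_n^3D_n)+\tfrac1N|\Delta_n|^2. \tag{9}$$

Since $|Y_n^3|\le C\sqrt N|Y_n^2|$, Lemma 1 and (8) give $\|\operatorname{tr}Y_n^3D_n\|_p\le C$. By (5), the partial sums of the middle terms in (9) tend to zero almost surely, uniformly in $n$.

For the last term, put $\varepsilon_n=|\operatorname{tr}Y_n^2D_n|+|Y_n^2|/N$. Then

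$$|\Delta_n|\le|Y_nu_n|^2+|Y_n^2|/N\le\min(q_n,q_*)+\varepsilon_n, \tag{10}$$

so $|\Delta_n|^2\le q_n^2+2q_*\varepsilon_n+\varepsilon_n^2$. Lemma 1 and the bound $|Y_n^2|/N\le q_*$ give $\mathbb E_n(\varepsilon_n^p+\varepsilon_n^{2p})\le C(|Y_n^2|/N)^p$. By (8), $\|\varepsilon_n+\varepsilon_n^2\|_p\le CN^{-1/2}$, and hence

$$\frac1N\sum_{n<N}(\varepsilon_n+\varepsilon_n^2)\to0\quad\text{almost surely}. \tag{11}$$

Summing (9) shows that, almost surely for large $N$,

$$q_n\le\kappa_1+\frac1N\sum_{j<n}q_j^2\qquad(0\le n\le N).$$

The function $h(t)=\kappa_1/(1-\kappa_1t)$ is increasing on $[0,1]$ and solves $h(t)=\kappa_1+\int_0^th^2$. By induction, $q_n\le h(n/N)\le q_*$. Thus $Y_n=Z_n$ for all $n\le N$.

*Step 3: Inversion.* Since $\|Y_n/N\|\le\sqrt{q_*/N}$, the matrices $T_n=(I+Y_n/N)^{-1}$ are positive definite for large $N$, and $\max_n\|T_n-I\|\to0$. Put

$$d_n=1-u_n^HY_nT_nu_n=1-\tfrac1N\operatorname{tr}Y_n+\tfrac1{N^2}\operatorname{tr}(Y_n^2T_n)-\operatorname{tr}(Y_nT_nD_n).$$

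The third term is $O(1/N)$. By Lemma 1, $\mathbb E\max_n|\operatorname{tr}Y_nT_nD_n|^{2p}\le CN^{1-p}$, which is summable in $N$. Together with Step 2 and (7) for $B=I/N$, this gives

$$\max_n|d_n-\alpha_0|\to0\quad\text{almost surely}. \tag{12}$$

The rest of the argument is deterministic. Take $N$ so large that $Y_n=Z_n$ and $d_n>0$ for all $n<N$. Suppose that $Z_n$ is invertible, and write

$$Z_{n+1}=X-vv^H,\qquad X=Z_n(I+Z_n/N),\qquad v=Z_nu_n .$$

The matrix $X$ is invertible and has as many negative eigenvalues as $Z_n$. Moreover,

$$X^{-1}=Z_n^{-1}-T_n/N,\qquad X^{-1}v=T_nu_n,\qquad v^HX^{-1}v=1-d_n .$$

For $0\le t\le1$, we have $\det(X-tvv^H)=(1-t+td_n)\det X\ne0$. No eigenvalue crosses zero along this path, and (ii) follows by induction on $n$.

The Sherman–Morrison formula gives $Z_{n+1}^{-1}=Z_n^{-1}-T_n/N+d_n^{-1}(T_nu_n)(T_nu_n)^H$. Summing over $n$,

$$Z_N^{-1}=A^{-1}-\frac1N\sum_{n<N}T_n+\tilde U\operatorname{diag}(d_n^{-1})\tilde U^H,$$

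where $\tilde U$ has columns $T_nu_n=u_n-T_nY_nu_n/N$. By (10) and (11),

$$|\tilde U-U|^2\le CN^{-2}\sum_{n<N}(q_*+\varepsilon_n)\to0.$$

With (12), we conclude that

$$\left\|Z_N^{-1}-\left(A^{-1}-I+\alpha_0^{-1}UU^H\right)\right\|=o(1)\,(1+\|U\|^2). \tag{13}$$

It remains to bound $\|U\|$. Apply what has been proved to $A=-tI$, where $t>0$ and $ct^2<1$. The corresponding $Z_N$ is negative definite by (ii), so (13) gives

$$\frac{\|U\|^2}{1+ct}\le1+\frac1t+o(1)\,(1+\|U\|^2).$$

Hence $\|U\|$ is almost surely bounded, and (13) gives (iii) for every $A$. ∎

### C. Proof of Proposition 1

Apply Lemma 3 to $A=R(R-w)^{-1}$. Here $\kappa_0=\kappa(w)$, $\alpha_0=\alpha(w)$ and $A^{-1}-I=-wR^{-1}$. By (ii) and (iii), the matrix $H=\alpha(w)R^{1/2}Z_N^{-1}R^{1/2}$ eventually has $\ell(w)$ negative and $M-\ell(w)$ positive eigenvalues, and

$$\|H-(\hat R-\Phi(w))\|\to0. \tag{14}$$

By Weyl's inequality, $\hat\lambda_k\le\Phi(w)+o(1)$ for $k\le\ell(w)$, and $\hat\lambda_k\ge\Phi(w)-o(1)$ for $k>\ell(w)$.

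Choose $w_-<w<w_+$ with $[w_-,w_+]\subset\mathcal W$. Then $\ell(w_\pm)=\ell(w)$, and $\Phi(w_-)<\Phi(w)<\Phi(w_+)$ by (1). The first inequality at $w_-$ and the second at $w_+$ prove (a).

By (a) and (14), $\|H^{-1}-(\hat R-\Phi(w))^{-1}\|\to0$. By (i),

$$\alpha(w)\operatorname{tr}BH^{-1}=\operatorname{tr}\left(R^{-1/2}BR^{-1/2}Z_N\right)=\operatorname{tr}B(R-w)^{-1}+o(1).$$

This proves (b). ∎

### D. Proof of Theorem 2

All statements below hold almost surely for large $N$. Let $\Gamma$ be the positively oriented circle with diameter $[a,b]$, where $a,b$ are as in (2).

*The contour.* On $\Gamma$, each $|\gamma_r-w|^2$ is a positive affine function of $\operatorname{Re}w$. Therefore $\kappa$ is a convex function of $\operatorname{Re}w$ there, and $\kappa\le\max(\kappa(a),\kappa(b))<1$ on $\Gamma$. By (1), $\Phi$ maps the open upper and lower semicircles into the upper and lower half-planes, respectively. It follows that the closed curve $\Phi(\Gamma)$ meets the real axis only at $\Phi(a)$ and $\Phi(b)$, and that its winding number about any other real point $x$ is

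$$\operatorname{ind}(x)=\mathbf 1_{\{x>\Phi(a)\}}-\mathbf 1_{\{x>\Phi(b)\}} .$$

Also $\alpha\ne0$ on $\Gamma$, since $\alpha(a),\alpha(b)>0$ and $\Phi=w\alpha$ is nonreal at the other points.

*Convergence on the contour.* By Proposition 1(a) at $a$ and $b$, the spectrum of $\hat R$ stays a fixed positive distance from $\Phi(\Gamma)$. The left side of (3) is therefore holomorphic and uniformly bounded on a thin annulus around $\Gamma$. It tends to zero simultaneously at all rational $w$ near $a$.

Vitali's theorem states that a bounded sequence of holomorphic functions on a domain, converging on a set with a limit point in that domain, converges locally uniformly. Hence (3) holds locally uniformly on the annulus.

Take $B=I/N$ and use $\hat\alpha(z)=1-M/N-\frac zN\operatorname{tr}(\hat R-z)^{-1}$. This gives

$$\hat\alpha(\Phi(w))\to\alpha(w) \tag{15}$$

locally uniformly on the annulus, so the derivatives converge too. By (4),

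$$g(z):=1-z\frac{\hat\alpha'(z)}{\hat\alpha(z)}=1+\sum_{r=1}^M\Big(\frac{\hat\lambda_r}{z-\hat\lambda_r}-\frac{\hat\mu_r}{z-\hat\mu_r}\Big).$$

From (15) and $\Phi=w\alpha$ we obtain, uniformly on $\Gamma$,

$$g(\Phi(w))\,\Phi'(w)\to\Phi'(w)-\Phi(w)\frac{\alpha'(w)}{\alpha(w)}=\alpha(w). \tag{16}$$

*The enclosed poles.* By Proposition 1(a), $\operatorname{ind}(\hat\lambda_k)=\mathbf 1_{\{k\in\mathcal K_m\}}$. Let $x$ be $\Phi(a)$ or $\Phi(b)$. By interlacing, the numbers of $\hat\lambda_k$ and of $\hat\mu_k$ exceeding $x$ differ by at most one. By (15), $\hat\alpha(x)>0$. The product in (4) then shows that $x$ is not a $\hat\mu_k$ and that the two numbers are equal. Hence $\operatorname{ind}(\hat\mu_k)=\mathbf 1_{\{k\in\mathcal K_m\}}$ as well. In particular, no denominator in $\theta_m(k)$ vanishes.

*The integrals.* By the residue theorem and (16),

$$\sum_{k\in\mathcal K_m}(\hat\lambda_k-\hat\mu_k)=\frac1{2\pi i}\oint_{\Phi(\Gamma)}g(z)\,dz\to\frac1{2\pi i}\oint_\Gamma\alpha(w)\,dw=\frac{cK_m}M\gamma_m .$$

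Multiplying by $N/K_m$ gives $\hat\gamma_m\to\gamma_m$.

For real $x,y$ off the curve,

$$\frac1{2\pi i}\oint_{\Phi(\Gamma)}\frac{dz}{(z-x)(z-y)}=\frac{\operatorname{ind}(x)-\operatorname{ind}(y)}{x-y}, \tag{17}$$

where the right side is read as zero if $x=y$. Applying this to each term of $g$ gives

$$\theta_m(k)=\frac1{2\pi i}\oint_{\Phi(\Gamma)}\frac{g(z)}{z-\hat\lambda_k}\,dz .$$

Substitute $z=\Phi(w)$, and use (16) and then (3) with $B=s_2s_1^H$:

$$\begin{aligned}\hat\eta_m&=\frac1{2\pi i}\oint_{\Phi(\Gamma)}g(z)\,s_1^H(z-\hat R)^{-1}s_2\,dz\\ &=\frac1{2\pi i}\oint_\Gamma\alpha(w)\,s_1^H(\Phi(w)-\hat R)^{-1}s_2\,dw+o(1)\\ &=\frac1{2\pi i}\oint_\Gamma s_1^H(w-R)^{-1}s_2\,dw+o(1)=\eta_m+o(1).\qquad∎\end{aligned}$$

### E. Proof of Theorem 1

We keep the same contour. By (15) and an integration by parts,

$$\frac1N\sum_{k\in\mathcal K_m}\hat\lambda_k=\frac1{2\pi i}\oint_{\Phi(\Gamma)}\hat\alpha\,dz\to\frac1{2\pi i}\oint_\Gamma\alpha\,\Phi'\,dw=\frac1{2\pi i}\oint_\Gamma\frac{\alpha^2}2\,dw .$$

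The residue of $\alpha^2/2$ at $\gamma_m$ is

$$\frac{cK_m\gamma_m}M\Big(1-\frac cM\sum_{r\ne m}\frac{K_r\gamma_r}{\gamma_r-\gamma_m}\Big),$$

which proves the first assertion.

For the second, let $\hat P=\sum_{k\in\mathcal K_m}\hat e_k\hat e_k^H=\frac1{2\pi i}\oint_{\Phi(\Gamma)}(z-\hat R)^{-1}dz$. By (3) on $\Gamma$,

$$\operatorname{tr}B\hat P=\sum_k\rho_k\operatorname{tr}(BE_kE_k^H)+o(1),\qquad \rho_k=\frac1{2\pi i}\oint_\Gamma\frac{\Phi'(w)}{\alpha(w)}\frac{dw}{w-\gamma_k}. \tag{18}$$

Since $\alpha(w)=\prod_r(w-\mu_r)/(w-\gamma_r)$, we have

$$\frac{\Phi'(w)}{\alpha(w)}=1+\sum_r\Big(\frac{\mu_r}{w-\mu_r}-\frac{\gamma_r}{w-\gamma_r}\Big).$$

Interlacing and $\alpha(a),\alpha(b)>0$ show, as before, that $\mu_m$ is the only zero of $\alpha$ inside $\Gamma$. Identity (17), applied on $\Gamma$, gives $\rho_k=\omega_m(k)$ for $k\ne m$.

Taking $B=I/M$ in (18) gives $K_m/M=\sum_k\rho_kK_k/M$, because neither side depends on $N$. Hence $\rho_m=\omega_m(m)$. Taking $B=s_2s_1^H$ completes the proof. ∎

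## VI. CONCLUSIONS

Both theorems of [1] follow, under (As1)–(As4), from one martingale at real points and one contour. The martingale yields the spectral gap, the exact eigenvalue count and the resolvent limit together, and the limiting eigenvalue distribution never has to be constructed. The argument covers every $c\in(0,\infty)$ for which the splitting condition holds. It does not recover the full generality of [6], [7], which treat general population spectra and need only four moments for entries drawn from one infinite array.
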